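\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ud}{\mathrm{d}}

\title{On the Compatibility of Cyclic Conditionals: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the question of when two conditional densities $p(x|z)$ and $q(z|x)$ come from one joint distribution.
Liu, Tang, Qin, Wang and Liu (2021) showed, on arbitrary sigma-finite spaces, that this happens exactly when $p/q$ factorizes on a \emph{complete support}.
Their proof takes several pages and rests on thirteen lemmas.
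We give a self-contained proof of about one page, whose only tools are Tonelli's theorem and the uniqueness of measures and densities.
Both directions pass through one set identity, which says that the two sides of Bayes' rule are positive at the same points.
The accompanying determinacy theorem follows in a few more lines.
We also correct the normalizing constant of the joint in a degenerate case.
\end{abstract}

\section{Introduction}

A likelihood model $p(x|z)$ and an inference model $q(z|x)$ can define a generative model without a prior only if they are \emph{compatible}, that is, if they are the conditionals of a common joint.
Bayes' rule suggests that this amounts to the \emph{balance equation}
\begin{equation}\label{eq:balance}
  u(x)\,q(z|x)=v(z)\,p(x|z)\quad\text{a.e.}
\end{equation}
for some marginal densities $u$ and $v$, and hence to a factorization of $p/q$.
The difficulty lies in the zeros: a joint says nothing about a conditional where the corresponding marginal vanishes, so the factorization can be demanded only on a suitable region.
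The main theorem of Liu et al.~\cite[Thm.~2.3]{liu} describes these regions in terms of $p$ and $q$ alone.
To prove it, they develop a small theory of supports and ``complete components''.

\emph{Is that theory needed for the theorem?} We show that it is not.

\textbf{(1)} Two nonnegative functions are equal exactly when they have the same positive set and agree on it.
Applied to \eqref{eq:balance}, this observation accounts for the whole criterion.
Equality of the positive sets gives its two geometric conditions, and agreement on that set gives the factorization.
The remaining two conditions make the total mass positive and finite.

\textbf{(2)} The argument keeps the full generality of the theorem.
It uses no topology, allows conditionals to be zero, and assumes no measurability of the $z$-factor of $p/q$.
It also yields the explicit joint and the determinacy theorem~\cite[Thm.~2.4]{liu}.

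\subsection{Related work}

\textbf{Factorization criteria.}
The classical criterion asks that $p$ and $q$ have the same positive set and that their ratio factorize there, with an integrable factor~\cite{abrahams,arnold}.
Berti et al.~\cite{berti} observed that this is not necessary, and gave an equivalent condition of existential type (their Example~9 and Thm.~8, as cited in~\cite{liu}).
The balance equation, and the passage between $(u,v)$ and the factors of $p/q$, belong to this line of work and are also used in~\cite{liu}.
We claim no novelty for them, but prove what we need (Lem.~\ref{lem:balance}).

\textbf{Complete supports.}
The notion, and both theorems below, are due to Liu et al.~\cite{liu}.
Theirs is the only earlier proof of the criterion that we know of.
Our contribution is the direct passage between \eqref{eq:balance} and complete supports.
Sec.~\ref{sec:conc} compares the two proofs.

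\textbf{Finite spaces.}
For probability tables, compatibility can be decided on the irreducible blocks of the ratio matrix~\cite{song}.
Emerson~\cite[Lem.~1]{emerson} treats the notion used here, under the name weak compatibility, by looking for a closed component of a directed graph in which all loops have probability ratio one.
Our identity \eqref{eq:key} plays the role of that closedness.
These arguments use paths between individual points, and do not cover general measure spaces.

\section{Compatibility and Determinacy Theory}

\textbf{Setup.}
Let $(\X,\mathscr X,\xi)$ and $(\Z,\mathscr Z,\zeta)$ be sigma-finite measure spaces, and put $m:=\xi\otimes\zeta$.
We write $\doteq$ and $\sqsubseteq$ for equality and inclusion up to a null set of $\xi$, $\zeta$ or $m$, according to the space.
A set $W\subseteq\X\times\Z$ has slices $W_x\subseteq\Z$, $W_z\subseteq\X$ and projections $W^\X$, $W^\Z$.
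A distribution $\pi$ on $\mathscr X\otimes\mathscr Z$ has marginals $\pi^\X$, $\pi^\Z$.

The conditionals are
\[
  \mu(A|z)=\int_A p(x|z)\,\xi(\ud x),\qquad \nu(B|x)=\int_B q(z|x)\,\zeta(\ud z),
\]
with $\mu(\X|z),\nu(\Z|x)\in\{0,1\}$ for all $z$ and $x$.
The densities $p,q$ take values in $[0,\infty)$ and are jointly measurable, as is implicit in~\cite{liu}.
Their positive sets in $\X\times\Z$ are $P:=\{p>0\}$ and $Q:=\{q>0\}$.

\begin{definition}[compatibility]
A distribution $\pi$ is a \emph{compatible joint} of $p$ and $q$ if, for all $A\in\mathscr X$ and $B\in\mathscr Z$,
\begin{equation}\label{eq:compt}
  \pi(A\times B)=\int_B\mu(A|z)\,\pi^\Z(\ud z)=\int_A\nu(B|x)\,\pi^\X(\ud x).
\end{equation}
The conditionals are \emph{compatible} when such a $\pi$ exists.
\end{definition}

\subsection{Compatibility criterion}

Discard every slice on which one conditional gives mass to the zero set of the other density.
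What remains of $P$ and of $Q$ is
\[
  W_{p,q}:=\{(x,z)\in P\mid P_z\sqsubseteq Q_z\},\qquad
  W_{q,p}:=\{(x,z)\in Q\mid Q_x\sqsubseteq P_x\}.
\]

\begin{definition}[complete component~\cite{liu}]
The \emph{stretch} of $S\in\mathscr X\otimes\mathscr Z$ is $S^\sharp:=(S^\X\times\Z)\cup(\X\times S^\Z)$.
If $S^\sharp\cap W\doteq S$, then $S$ is a \emph{complete component} of $W$.
\end{definition}

\begin{theorem}[compatibility criterion~\cite{liu}]\label{thm:compt}
The conditionals $p$ and $q$ are compatible if and only if some $S\in\mathscr X\otimes\mathscr Z$, called a \emph{complete support}, satisfies the following:
\begin{itemize}
  \item[\textup{(i)}] $S$ is a complete component of $W_{p,q}$ and of $W_{q,p}$;
  \item[\textup{(ii)}] $S^\X\sqsubseteq W_{q,p}^\X$ and $S^\Z\sqsubseteq W_{p,q}^\Z$;
  \item[\textup{(iii)}] $m(S)>0$;
  \item[\textup{(iv)}] $p(x|z)/q(z|x)=a(x)b(z)$ a.e.\ on $S$, for some real functions $a$ on $S^\X$ and $b$ on $S^\Z$;
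  \item[\textup{(v)}] this $a$ is $\xi$-integrable on $S^\X$.
\end{itemize}
For any such $S$ and $a$, a compatible joint is
\begin{equation}\label{eq:joint}
  \pi(W):=\frac1C\int_{W\cap S}q(z|x)\,|a(x)|\,\ud m,\qquad
  C:=\int_{S^\X}|a(x)|\,\nu(\Z|x)\,\xi(\ud x).
\end{equation}
If $q(\cdot|x)\equiv0$ whenever $\nu(\cdot|x)$ is the zero measure (in particular, if it never is), then $C=\int_{S^\X}|a|\,\ud\xi$.
\end{theorem}

The equivalence is exactly that of~\cite{liu}.
There the constant is given as $\int_{S^\X}|a|\,\ud\xi$ in all cases.
Whenever that choice produces a measure of mass one, it agrees with \eqref{eq:joint}.
Example~\ref{ex:const} shows that it can fail to do so if a zero conditional has a density that vanishes only almost everywhere.

The proof, in Appx.~\ref{app:compt}, turns on the identity
\begin{equation}\label{eq:key}
  Q\cap(U\times\Z)\;\doteq\;S\;\doteq\;P\cap(\X\times V). \tag{$\star$}
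\end{equation}
For $U=\{u>0\}$ and $V=\{v>0\}$, its outer terms are the positive sets of the two sides of \eqref{eq:balance}.
For necessity, we take $S$ to be their intersection and read (i) and (ii) off \eqref{eq:key}.
For sufficiency, (i) and (ii) give back \eqref{eq:key} with $U=S^\X$ and $V=S^\Z$.
Then (iv) gives \eqref{eq:balance} on $S$, while \eqref{eq:key} reduces it to $0=0$ outside $S$.

\subsection{Determinacy}

When the complete support is essentially a rectangle, the balance equation fixes $u$ up to a constant.
This gives the following theorem, proved in Appx.~\ref{app:determ}.

\begin{theorem}[determinacy~\cite{liu}]\label{thm:determ}
Let $S$ be a complete support such that $S_z\doteq S^\X$ for a.e.\ $z\in S^\Z$, or $S_x\doteq S^\Z$ for a.e.\ $x\in S^\X$.
Then \eqref{eq:joint} is the only compatible joint that gives $S$ probability one.
\end{theorem}

\section{Conclusions and Discussions}\label{sec:conc}

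The complete-support criterion is the balance equation, split into a statement about positive sets and a statement about values.
Some of the thirteen lemmas in~\cite[Appx.~B, C.1]{liu} are routine facts on null sets, which we use as well.
The real saving is that the following steps of~\cite[Appx.~C.2]{liu} disappear.
\begin{itemize}
  \item \textbf{Reconciling two supports.}
  The original necessity proof builds two candidates, one inside $W_{p,q}$ and one inside $W_{q,p}$.
  It shows that each is a complete component of its own set, and computes that each has probability one.
  It then identifies the candidates and their projections by three applications of a uniqueness lemma for supports, and transfers completeness by a further lemma.
  We use one symmetric set, which has probability one by construction, and obtain (i) from one chain of inclusions.
  \item \textbf{Integrating over complete components.}
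  Both directions of the original proof use a lemma that changes the slices in an iterated integral.
  Identity \eqref{eq:key} replaces it.
  \item \textbf{Proving absolute continuity first.}
  The original proof shows $\pi\ll m$, passes to the marginals, and invokes the Radon--Nikodym theorem.
  We write down the marginal densities directly.
\end{itemize}

\begin{thebibliography}{9}
\bibitem{abrahams} J.~Abrahams and J.~B. Thomas. A note on the characterization of bivariate densities by conditional densities. \emph{Communications in Statistics -- Theory and Methods}, 13:395--400, 1984.
\bibitem{arnold} B.~C. Arnold and S.~J. Press. Compatible conditional distributions. \emph{Journal of the American Statistical Association}, 84:152--156, 1989.
\bibitem{berti} P.~Berti, E.~Dreassi, and P.~Rigo. Compatibility results for conditional distributions. \emph{Journal of Multivariate Analysis}, 125:190--203, 2014.
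\bibitem{billingsley} P.~Billingsley. \emph{Probability and Measure}. Wiley, anniversary edition, 2012.
\bibitem{emerson} G.~Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.
\bibitem{liu} C.~Liu, H.~Tang, T.~Qin, J.~Wang, and T.-Y. Liu. On the generative utility of cyclic conditionals. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.15962.
\bibitem{song} C.-C. Song, L.-A. Li, C.-H. Chen, T.~J. Jiang, and K.-L. Kuo. Compatibility of finite discrete conditional distributions. \emph{Statistica Sinica}, 20:423--440, 2010.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Background in Measure Theory}

We use two textbook facts~\cite[Secs.~3, 16, 18]{billingsley}.

\textbf{Tonelli's theorem.}
A nonnegative measurable function on a product of sigma-finite spaces has measurable partial integrals, and its integral can be computed iteratively in either order.
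In particular, a measurable set is null if and only if almost all of its slices are null.

\textbf{Uniqueness.}
Two finite measures that agree on measurable rectangles are equal, and two densities of the same finite measure agree a.e.

A \emph{null set} is any subset of a measurable set of measure zero, and integrals are taken with respect to the completed measures.
This convention matters only because a projection of a measurable set need not be measurable.
The relations $\doteq$ and $\sqsubseteq$ are transitive and respect finite unions and intersections.
They do not respect projections, so we project only exact inclusions.

\section{Lemma}

\begin{lemma}[balance equation]\label{lem:balance}
A distribution $\pi$ is a compatible joint if and only if it has a density $f$ with respect to $m$ such that
\[
  f(x,z)=u(x)\,q(z|x)=v(z)\,p(x|z)\quad\text{a.e.}
\]
for some $u:\X\to[0,\infty)$ and $v:\Z\to[0,\infty)$.
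For ``only if'', $u$ and $v$ can be taken to be densities of the marginals.
For ``if'', they need not be measurable.
\end{lemma}

\begin{proof}
\textbf{``Only if'':}
Take $A=\X$ in \eqref{eq:compt}.
By Tonelli's theorem, $\pi^\Z$ has the density $v(z):=\int q(z|x)\,\pi^\X(\ud x)$, which we reset to $0$ on the null set where it is infinite.
Symmetrically, $\pi^\X$ has a density $u$.
Now \eqref{eq:compt} reads $\pi(A\times B)=\int_{A\times B}vp\,\ud m=\int_{A\times B}uq\,\ud m$.
By uniqueness, $vp$ and $uq$ are densities of $\pi$ and agree a.e.

\textbf{``If'':}
The marginal $\pi^\Z$ has the density $\bar v(z):=\int f(x,z)\,\xi(\ud x)$.
For a.e.\ $z$ we have $f(\cdot,z)=v(z)p(\cdot|z)$ a.e.
For such $z$, since $\mu(\X|z)\in\{0,1\}$,
\[
  \int_A f(x,z)\,\xi(\ud x)=v(z)\,\mu(A|z)=v(z)\,\mu(\X|z)\,\mu(A|z)=\bar v(z)\,\mu(A|z).
\]
Integration over $z\in B$ gives the first expression for $\pi(A\times B)$ in \eqref{eq:compt}.
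The second is symmetric.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:compt}}\label{app:compt}

\begin{proof}
The set $W_{q,p}$ is measurable, because $x\mapsto\zeta(Q_x\setminus P_x)$ is.
It lies in $Q$, and every $x$-slice of $W_{q,p}\setminus P$ is null.
Together with the symmetric facts for $W_{p,q}$, this gives
\begin{equation}\label{eq:W}
  W_{q,p}\sqsubseteq P\cap Q,\qquad W_{p,q}\sqsubseteq P\cap Q.
\end{equation}

\textbf{``Only if'' (necessity):}
Let $\pi$ be a compatible joint, with marginal densities $u,v$ as in Lem.~\ref{lem:balance}.
Put $U:=\{u>0\}$, $V:=\{v>0\}$ and
\[
  S:=\{uq>0\}\cap\{vp>0\}=(U\times V)\cap P\cap Q.
\]
Since $uq$ and $vp$ are a.e.\ equal densities of $\pi$, identity \eqref{eq:key} holds and $\pi(S)=1$.
This gives (iii), and $a:=u$, $b:=1/v$ give (iv) and (v).
(The domain in (v) is measurable up to a null set. Indeed, $S^\X$ lies in $U$ and contains $\{x\mid\zeta(S_x)>0\}$, which has $\pi^\X$-probability one, so $S^\X\doteq U$.)

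By \eqref{eq:key}, $Q\cap(U\times\Z)\sqsubseteq P$.
Hence $Q_x\sqsubseteq P_x$ for all $x\in U$ outside a null set $N$.
As $S\subseteq Q\cap(U\times\Z)$, we obtain the exact inclusion
\[
  S\subseteq W_{q,p}\cup(N\times\Z).
\]
It shows that $S\sqsubseteq W_{q,p}$ and, after projection, that $S^\X\sqsubseteq W_{q,p}^\X$.
Symmetrically, $S\sqsubseteq W_{p,q}$ and $S^\Z\sqsubseteq W_{p,q}^\Z$.
This proves (ii).
Finally, let $W$ be either $W_{p,q}$ or $W_{q,p}$.
Using in turn $S\sqsubseteq W$, \eqref{eq:W}, $S\subseteq U\times V$ and \eqref{eq:key}, we get
\[
  S\;\sqsubseteq\;S^\sharp\cap W\;\sqsubseteq\;S^\sharp\cap P\cap Q
  \;\subseteq\;\big[Q\cap(U\times\Z)\big]\cup\big[P\cap(\X\times V)\big]\;\doteq\;S,
\]
which proves (i).

\textbf{``If'' (sufficiency):}
Let $S$ be a complete support, and put $U:=S^\X$, $V:=S^\Z$.
Since $S\subseteq U\times\Z\subseteq S^\sharp$, intersecting the relation $S\doteq S^\sharp\cap W_{q,p}$ with $U\times\Z$ gives
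\[
  S\;\doteq\;W_{q,p}\cap(U\times\Z)\;\doteq\;Q\cap(U\times\Z).
\]
The second step holds because $W_{q,p}=Q\cap(W_{q,p}^\X\times\Z)$ by definition, and $U\sqsubseteq W_{q,p}^\X$ by (ii).
The symmetric argument gives the other half of \eqref{eq:key}.

In particular $p,q>0$ a.e.\ on $S$, so (iv) gives $p/q=|a|\,|b|>0$ a.e.\ on $S$.
Set $u:=|a|$ on $U$ and $v:=1/|b|$ on $\{z\in V\mid b(z)\ne0\}$, and extend both by zero.
Then $uq=vp>0$ a.e.\ on $S$, and by \eqref{eq:key}, $uq=vp=0$ a.e.\ outside $S$.
By Tonelli's theorem,
\[
  \int_S uq\,\ud m=\int uq\,\ud m=\int_U|a(x)|\,\nu(\Z|x)\,\xi(\ud x)=C.
\]
This number is positive by (iii) and finite by (v).
Thus \eqref{eq:joint} is a distribution with density $uq/C=vp/C$, and it is a compatible joint by Lem.~\ref{lem:balance}.

For the last assertion, (ii) shows that $q(\cdot|x)\not\equiv0$ for a.e.\ $x\in S^\X$.
Under the stated hypothesis, $\nu(\Z|x)=1$ for these $x$.
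\end{proof}

\begin{example}[the normalizing constant]\label{ex:const}
The factor $\nu(\Z|x)$ in \eqref{eq:joint} cannot always be dropped.
Let $\X=\Z=\mathbb R$ with Lebesgue measure, and let $S:=[0,1]^2\cup([1,2]\times\{\frac12\})$, a set used for another purpose in~\cite[Appx.~B.3]{liu}.
Let $p$ be the indicator of $[0,1]^2$ and $q$ the indicator of $S$.
Then $W_{p,q}=[0,1]^2$ and $W_{q,p}=S$, and (i)--(v) hold with $a=b=1$.
Here $\int_S q|a|\,\ud m=C=1$, whereas $\int_{S^\X}|a|\,\ud\xi=2$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:determ}}\label{app:determ}

\begin{proof}
Take $u,v$ from the sufficiency proof, so that $uq=vp>0$ a.e.\ on $S$.
Let $\pi'$ be a compatible joint with $\pi'(S)=1$.
By Lem.~\ref{lem:balance}, it has a density $u'q=v'p$.
Dividing the two equations gives
\[
  u'(x)/u(x)=v'(z)/v(z)\quad\text{a.e.\ on }S.
\]
Suppose that $S_z\doteq S^\X$ for a.e.\ $z\in S^\Z$.
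By (iii), $S^\Z$ is not null.
So we can fix $z\in S^\Z$ such that $S_z\doteq S^\X$ and the last equation holds for a.e.\ $x\in S_z$.
Then $u'/u$ is a.e.\ constant on $S^\X$, and $\pi'$ is proportional on $S$ to the joint \eqref{eq:joint}.
Both give $S$ probability one, so they are equal.
Under the other hypothesis, fix $x$ instead and conclude that $v'/v$ is a.e.\ constant on $S^\Z$.
\end{proof}

\end{document}
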